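# Blindness Without Averaging in Latent Data Assimilation: What the Fisher Field Can Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors with the same averaged Fisher matrix can leave different errors in a latent extended Kalman filter. We ask how much of this blindness survives when the filter is optimal and the Fisher matrix is known at every state. The setting is a stable linear–Gaussian latent state of dimension $k$, observed through a nonlinear decoder in Gaussian noise.

Among smooth sensors with $p\ge k$ channels and one positive-definite Fisher matrix at all states, we find the extreme errors exactly. The worst case is the Kalman error when only $\max\{2k-p,0\}$ adversarially chosen directions are observed. Hiding every direction takes only $k+1$ channels for $C^1$ decoders and $k$ channels for ReLU decoders.

We then bound the sensor's curvature by $\kappa$, allow any number of channels, and keep the sensitivity, signal-to-noise ratio and mixing rate in fixed ranges. As $k\kappa^2\to\infty$, the guaranteed information is asymptotic to $3k/(2(k+2)\kappa^2)$ nats per step. This constant is optimal, and it is the same for averaged and for constant Fisher information. The Riccati error prediction becomes exact for every sensor as $k\kappa^2\to0$ and can fail completely as $k\kappa^2\to\infty$.

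## 1 Introduction

Latent data assimilation runs a filter on a low-dimensional code for a physical state, with a decoder linking the code to the observations. Candidate sensors are often compared through their Fisher matrices, averaged over reference states. Qu and Gentine [18] showed that this comparison can mislead. They constructed two sensors with one averaged Fisher matrix for which the extended Kalman filter (EKF) has mean-squared errors $1/2$ and more than $2/3$.

In their example, sensitivity varies with the state, and the EKF linearizes where the two sensors differ. This suggests two remedies: use a better filter, and retain the Fisher matrix at each state. How much can these remedies achieve?

Local sensitivity is known to miss global ambiguities in analog modulation [19] and in neural population codes [5]. Soltanalian [20] recently built experiments with equal Fisher matrices at every parameter value but different basins for gradient descent. General inequalities use Fisher information to bound the error from below [22] and the mutual information from above [2, 8, 10]. A sensor designer needs guarantees in the opposite direction. We derive such guarantees for linear–Gaussian latent dynamics, together with sensors that make them tight.

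We first consider sensors whose Fisher matrix is the same at every state, so that averaging discards nothing. The worst error of the optimal filter then depends on the number of channels. With $k$ channels, a smooth sensor of a $k$-dimensional state must be affine. Each further channel can hide one latent direction, and $2k$ channels can hide them all (Theorem 3.1). The count comes from the geometry of flat submanifolds.

These blind sensors are strongly curved, whereas the calibration analysis in [18] assumes a bounded decoder Hessian. We therefore prove a lower bound on mutual information in terms of the averaged Fisher matrix and bounds on curvature and sensitivity. Gromov's flat tori [11] attain it asymptotically, although their Fisher matrices are constant (Theorem 4.1). In this regime the worst-case guarantee loses nothing through averaging, and it does not grow with the latent dimension at fixed curvature. For mean-squared error, the critical curvature has order $k^{-1/2}$ (Corollary 4.3).

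## 2 Setup

The latent state follows $z_{t+1}=Mz_t+w_t$ in $\mathbb R^k$, with independent $w_t\sim\mathcal N(0,Q)$, $Q\succ0$ and $\rho(M)<1$. The process is stationary with law $\mu=\mathcal N(0,S)$. Its mixing rate is measured by
$$\varrho:=\|S^{-1/2}MS^{1/2}\|_{\rm op},$$
which is less than one because $S=MSM^\top+Q$.

The physical state is $x_t=D(z_t)$. An operator $H$ with $p$ rows observes it in independent Gaussian noise of covariance $R\succ0$. After whitening,
$$y_t=h(z_t)+e_t,\qquad h:=R^{-1/2}HD,\qquad e_t\sim\mathcal N(0,I_p).$$
We call $h$ the *sensor*. All sensors are locally Lipschitz, with Jacobian $J_h$ of at most linear growth. Every Lipschitz sensor arises by selecting coordinates of the bi-Lipschitz decoder $D(z)=(z,R^{1/2}h(z))$.

**Definition 2.1 (Fisher field).** The Fisher field of $h$ is $\mathcal F_h(z):=J_h(z)^\top J_h(z)$. Its average is $\bar F(h):=\mathbb E_\mu\mathcal F_h$.

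The optimal filter has steady-state error covariance
$$\Sigma(h):=\mathbb E\,\mathrm{Cov}(z_0\mid y_t,\ t\le0).$$
For an affine sensor with Fisher matrix $F\succeq0$, this is the solution $P^\star(F)$ of the Riccati equation
$$P^\star=\big[(Q+MP^\star M^\top)^{-1}+F\big]^{-1}.$$
The Riccati iteration converges to it from every positive semidefinite starting point [1], and $P^\star(0)=S$. For a general sensor, the posterior Cramér–Rao bound [22] gives the left inequality in
$$P^\star(\bar F(h))\preceq\Sigma(h)\preceq S.\tag{1}$$
Appendix B.1 recalls the argument. Where in this range can the error lie once the whole Fisher field is fixed?

## 3 Fisher-field impossibility

Fix $F\succ0$ and consider sensors with $\mathcal F_h\equiv F$. They tie under every score computed from the field, including its mean, its variance across states, and its average over filter predictions. An EKF reports the same covariance sequence for all of them.

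For an error weight $W\succeq0$ and $0\le m\le k$, define
$$\mathcal E_m:=\sup_{U\in\mathbb R^{k\times m},\ U^\top U=I_m}\ \operatorname{tr}\!\big[W\,P^\star(F^{1/2}UU^\top F^{1/2})\big].$$
This is the worst Kalman error when only $m$ directions of the whitened linear observation are kept. In particular, $\mathcal E_k=\operatorname{tr}[WP^\star(F)]$ and $\mathcal E_0=\operatorname{tr}[WS]$.

**Theorem 3.1 (Extreme errors at a constant Fisher field).** *Let $p\ge k$. Among sensors $h:\mathbb R^k\to\mathbb R^p$ with $\mathcal F_h=F$ almost everywhere and any one of the regularities below,*
$$\min_h\operatorname{tr}[W\Sigma(h)]=\mathcal E_k,\qquad \sup_h\operatorname{tr}[W\Sigma(h)]=\mathcal E_m.$$

| Regularity of $h$ | Protected directions $m$ | Fewest channels giving $m=0$ |
|---|---|---|
| Real analytic, $C^\infty$, $C^2$ or $C^{1,1}_{\rm loc}$ | $\max\{2k-p,0\}$ | $2k$ |
| $C^1$ | $k$ if $p=k$, otherwise $0$ | $k+1$ |
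| ReLU network | $0$ | $k$ |

The proof is in Appendix C. The smooth examples replace a linear reading $u$ by the two readings $\epsilon\cos(u/\epsilon)$ and $\epsilon\sin(u/\epsilon)$. This uses one extra channel, preserves the Fisher field, and removes the signal as $\epsilon\to0$. The matching upper bound shows that no smooth construction hides directions more cheaply. It applies to decoders with tanh, SiLU or ELU activations.

For example, take $M=0$, $Q=W=I$ and $F=fI$. Then
$$\mathcal E_m=k-m+\frac{m}{1+f}.$$
Already at $p=k+1$, the ratio of the worst error to the best is $1+f/k$, which is unbounded in $f$.

Does the count of protected directions survive small variations of the field? Let $\mathcal E(\eta,\delta)$ be the supremum of $\operatorname{tr}[W\Sigma(h)]$ over $C^2$ sensors with $p\ge k$ channels that satisfy
$$\sup_z\|\nabla^2h(z)\|_{\rm op}\le\eta,\qquad \mathbb E_\mu\|\mathcal F_h-F\|_F^2\le\delta^2 .$$

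**Proposition 3.2 (Nearly constant fields).** *We have*
$$\lim_{\eta\to\infty}\lim_{\delta\to0}\mathcal E(\eta,\delta)=\mathcal E_{\max\{2k-p,0\}},\qquad \lim_{\eta\to\infty}\mathcal E(\eta,\delta)=\mathcal E_0\ \text{ for every }\delta>0 .$$

Thus the count is stable under a fixed Hessian bound. Without such a bound, a small variance of the local Fisher matrix gives no protection.

## 4 From curvature to guaranteed accuracy

We now leave the number of channels free and allow the field to vary. For $F\succ0$, $\kappa>0$ and $\ell\ge1$, let $\mathcal H(F,\kappa,\ell)$ contain the $C^2$ sensors such that, for all $z$ and $v$,
$$\bar F(h)=F,\qquad \mathcal F_h(z)\preceq\ell^2F,\qquad \|\nabla^2h(z)[v,v]\|\le\kappa\,v^\top Fv .$$

For a constant field, $\kappa$ bounds the curvature of the surface of predicted observations, in units of the noise [4]. The hypotheses also translate directly into the notation of [18]. Suppose $R=\sigma^2I$, $\|H\|_{\rm op}\le1$, and the decoder has global Jacobian and Hessian bounds $\ell_U$ and $\eta$. With $\omega_{\rm eff}^2=\sigma^2\lambda_{\min}(F)$, one can take
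$$\kappa=\sigma\eta/\omega_{\rm eff}^2,\qquad \ell=\ell_U/\omega_{\rm eff}.$$

The information rate of a sensor is $\mathcal I(h):=\liminf_T T^{-1}I(z_{1:T};y_{1:T})$, in nats. Write $\mathcal I^\star(F)$ for the rate of the linear sensor $F^{1/2}z$, and set
$$\gamma:=\frac{(k+2)\kappa^2}{3},\qquad \lambda:=\frac1k\operatorname{tr}\!\big[F^{-1}(Q^{-1}+M^\top Q^{-1}M)\big].$$

**Theorem 4.1 (Guaranteed information).**

(a) *Every $h\in\mathcal H(F,\kappa,\ell)$ satisfies*
$$\mathcal I(h)\ \ge\ \frac{k}{2\big(\sqrt\gamma+\ell\sqrt{1+\lambda}\big)^2}.$$

(b) *If in addition $\mathcal F_h\equiv F$, then*
$$\mathcal I(h)\ \ge\ \mathcal I^\star((1+\gamma)F)-\mathcal I^\star(\gamma F).$$

(c) *There is a real-analytic $h_\kappa\in\mathcal H(F,\kappa,1)$, with $\mathcal F_{h_\kappa}\equiv F$ and at most $2\binom{k+3}{4}$ channels, such that*
$$\mathcal I(h_\kappa)\ \le\ \frac{k}{2\gamma}=\frac{3k}{2(k+2)\kappa^2}.$$

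Part (b) says that curvature acts like information already spent. The sensor supplies at least what a linear sensor would add to one with Fisher matrix $\gamma F$. The bound becomes an equality as $\kappa\to0$.

How do these information limits affect the filtering error?

**Theorem 4.2 (Guaranteed error).** *Set*
$$\theta:=\frac{\max\{1-\kappa^2\operatorname{tr}(FS),\,0\}}{1+\kappa^2\operatorname{tr}[(FS)^2]/(1-\varrho^2)} .$$
*If $\theta>0$, every $h\in\mathcal H(F,\kappa,\ell)$ satisfies*
$$P^\star(F)\preceq\Sigma(h)\preceq\theta^{-1}P^\star(F).$$
*For every $\kappa>0$, the sensor $h_\kappa$ satisfies*
$$\operatorname{tr}[S^{-1}\Sigma(h_\kappa)]\ \ge\ k-\frac{3}{\kappa^2(1-\varrho^2)} .$$

Both theorems are proved in Appendix D. Call a sequence of models *regular* if there is a fixed $c>0$ such that the eigenvalues of $FS$ lie in $[c,1/c]$, $\varrho\le1-c$ and $\ell\le1/c$. The dimension and the curvature may vary along the sequence.

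**Corollary 4.3 (The curvature threshold).** *Consider a regular sequence of models.*

(i) *If $k\kappa^2\to0$, then $\Sigma(h)=P^\star(F)$ up to a factor $1+o(1)$ in the semidefinite order, uniformly over $\mathcal H(F,\kappa,\ell)$.*

(ii) *If $k\kappa^2\to\infty$, then*
$$\inf_{h\in\mathcal H(F,\kappa,\ell)}\mathcal I(h)=(1+o(1))\,\frac{3k}{2(k+2)\kappa^2},$$
*and the same holds for the infimum over sensors with constant field. Moreover, $k^{-1}\operatorname{tr}[S^{-1}\Sigma(h_\kappa)]\to1$, although $k^{-1}\operatorname{tr}[S^{-1}P^\star(F)]\le1/(1+c)$.*

*Proof.* In (i), $\theta\to1$. For (ii), use coordinates in which $S=I$. There $F\succeq cI$ and $Q\succeq(1-\varrho^2)I$, so $\lambda\le2/(c(1-\varrho^2))$ is bounded, while $\gamma\to\infty$. Parts (a) and (c) of Theorem 4.1 therefore agree asymptotically. The last claims follow from Theorem 4.2 and $P^\star(F)\preceq(S^{-1}+F)^{-1}$. ∎

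At fixed $\kappa$ and large $k$, the linear sensor delivers order $k$ nats per step. A curved sensor with the same Fisher matrix at every state is guaranteed only $3/(2\kappa^2)$ nats in the limit.

## 5 Two sensors on one decoder

The worst cases above range over decoders. They also produce ties within a single, well-conditioned representation.

Take $S=I_k$ and $R=\sigma^2I_p$. Let $\phi:\mathbb R^k\to\mathbb R^p$ be smooth, with $J_\phi^\top J_\phi\equiv I$ and $\|\phi\|\le r$. Define
$$D(z)=(z,\,0_{p-k},\,\phi(z))\in\mathbb R^{2p},$$
and let $H_1$ and $H_2$ select the first and last $p$ coordinates. This decoder admits exact reconstruction, has constant metric $J_D^\top J_D=2I$, and stretches distances by factors between $1$ and $\sqrt2$.

**Corollary 5.1 (Physical errors).** *Both sensors have Fisher field $\sigma^{-2}I$. In steady state, the decoded Kalman estimate under $H_1$ has physical mean-squared error at most $k\sigma^2+4r^2$. Under $H_2$, every causal estimator has physical mean-squared error at least $k-r^2/(\sigma^2(1-\varrho^2))$.*

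*Proof.* Under $H_1$, the latent error covariance is at most $\sigma^2I$, and the last $p$ coordinates contribute at most $4r^2$. Under $H_2$, any estimate of $x_t$ includes an estimate of $z_t$, to which Lemma B.2 applies. ∎

With $p=2k$ and circles of radius $\sigma^2$, the ratio of the two errors diverges as $\sigma\to0$. Alternatively, use the map of Appendix D.3 with $\|\nabla^2D\|_{\rm op}=k^{-1/4}$, so that $r^2<3\sqrt k$. Take $\sigma=k^{-1/8}$ and keep $\varrho$ fixed. As $k\to\infty$, the Hessian vanishes uniformly. Yet the error divided by $k$ tends to $0$ under $H_1$ and has limit inferior at least $1$ under $H_2$.

## 6 Discussion

The construction in [18] combines an averaged score with a linearized filter. The results here show that neither ingredient is needed for structural blindness. A Fisher field fixes the lengths of paths among predicted observations. The error depends on distances between their endpoints, and spare channels give those paths room to bend.

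The experiments in [18] use $p=k$, where more can be said. Two real-analytic sensors with $p=k$ and the same field, nonsingular at some state, differ by a rigid motion (Appendix C.2). A score based on the whole field could therefore be exact there. One additional channel already rules this out in general. Scores computed from calibration errors, as proposed in [18], use information beyond the field and are not subject to these ties.

It remains open how the critical curvature depends on the channel budget between $p=2k$ and the larger budget of Theorem 4.1(c).

# Appendix

## A Related work and limitations

### A.1 Extended related work

**What does Fisher information certify?** Soltanalian [20] also matches entire Fisher fields, including for sine–cosine measurements, and stresses the gap between path length and endpoint distance. His recovery laws concern specified gradient algorithms in experiments that identify the signal. Our lower bounds on error hold for every estimator.

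Wei and Stocker [23] show that the usual Fisher approximation to mutual information need not be a lower bound. Chen et al. [6] bound the information lost by selecting channels, relative to the information in the full observation. Theorem 4.1 gives an absolute lower bound, with an asymptotically optimal constant.

**Flat immersions.** For $C^2$ maps, Lemma C.1 is a case of Hartman's cylinder theorem [13]. We give a proof for $C^{1,1}_{\rm loc}$ maps because ELU decoders and the limits in Proposition 3.2 have that regularity. It uses an almost-everywhere nullity result of Jerrard and Pakzad [15], Jensen's contact-set argument [14], and the leaves of a Lipschitz map studied by Ciosmak [7].

The maps in Appendix D.3 are Gromov's [11]. Petrunin [17] proved that their curvature is optimal for tori in a ball, and we use his averaging of curvature over directions.

**Estimation tools.** Appendix D.2 combines a multivariate van Trees argument [9] with the I-MMSE identity [12]. Appendix D.4 uses statistical linearization and a pessimistic Gaussian noise model, in the spirit of [21], with Poincaré estimates like those in [6].

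### A.2 Limitations

The latent dynamics are linear, Gaussian and correctly specified. The nonlinear analysis in [18] instead assumes a compactly supported state. Our field and derivative conditions hold on all of $\mathbb R^k$.

The extremal decoders are constructed, and a particular trained decoder may have a much narrower range of errors. Proposition 3.2 gives no rate of convergence. The information constant is sharp asymptotically, while the threshold for mean-squared error is determined only in order.

## B Three general bounds

Write $Z=(z_1,\dots,z_T)\sim\mathcal N(0,\Lambda^{-1})$ and $\Phi(Z)=(h(z_1),\dots,h(z_T))$. Let $\mathbf J$ be the block-diagonal Jacobian of $\Phi$, and let $N$ be standard Gaussian noise, independent of $Z$.

The last diagonal block of $(\Lambda+I_T\otimes F)^{-1}$ is a Kalman covariance and converges to $P^\star(F)$. By stationarity and martingale convergence, $\mathbb E\,\mathrm{Cov}(z_T\mid y_{1:T})\to\Sigma(h)$.

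### B.1 The posterior Cramér–Rao bound

For $Y=\Phi(Z)+N$, the gradient in $Z$ of the joint log density is $\zeta=-\Lambda Z+\mathbf J^\top N$. Integration by parts gives $\mathbb E[(Z-\mathbb E[Z\mid Y])\zeta^\top]=-I$. Also $\mathbb E\zeta\zeta^\top=\Lambda+I_T\otimes\bar F(h)$. By the matrix Cauchy–Schwarz inequality, the error covariance dominates the inverse of this matrix. Taking the last block and letting $T\to\infty$ proves (1).

### B.2 Sensors close to an affine map

**Lemma B.1.** *If $h_j\to h$ in $L^2(\mu)$ and $h(z)=Lz+b$, then $\Sigma(h_j)\to P^\star(L^\top L)$.*

*Proof.* For a window of length $n$, define
$$\Sigma_n^+=\mathbb E\,\mathrm{Cov}(z_0\mid y_{1-n:0}),\qquad \Sigma_n^-=\mathbb E\,\mathrm{Cov}(z_0\mid z_{-n},y_{1-n:0}).$$
The Markov property gives $\Sigma_n^-\preceq\Sigma\preceq\Sigma_n^+$ for every sensor.

The laws of $(z_{-n:0},y_{1-n:0})$ under $h_j$ and $h$ have relative entropy $\frac n2\mathbb E\|h_j-h\|^2$. By Pinsker's inequality, they converge in total variation. The minimum mean-squared error of a bounded target therefore converges, because optimal estimators obey the same bound as the target.

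Now truncate $a^\top z_0$ for a fixed vector $a$. This changes the minimum root-mean-square error by at most the $L^2$ norm of the removed part, uniformly in $j$. Hence $\Sigma_n^\pm(h_j)\to\Sigma_n^\pm(h)$. For the affine sensor, $\Sigma_n^\pm(h)$ are Riccati iterates, and both tend to $P^\star(L^\top L)$ as $n\to\infty$. ∎

### B.3 Sensors with little signal

In the coordinates $\xi=S^{-1/2}z$, the dynamics matrix $\tilde M$ has norm $\varrho$. For $\varrho>0$, put $G=\tilde M/\varrho$. One transition can then be performed in two steps, with independent standard Gaussian vectors $g$ and $g'$:
$$\xi\mapsto\xi'=\varrho\,\xi+\sqrt{1-\varrho^2}\,g,\qquad \xi'\mapsto G\xi'+(I-GG^\top)^{1/2}g'.\tag{2}$$
For $\varrho=0$, take $G=0$. Both steps preserve the standard Gaussian law. The first is an Ornstein–Uhlenbeck step. It multiplies Hermite polynomials of degree $j$ by $\varrho^j$ and contracts entropy relative to the Gaussian by the factor $\varrho^2$ [3].

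**Lemma B.2.** *Every sensor satisfies $\operatorname{tr}[S^{-1}\Sigma(h)]\ge k-\mathbb E_\mu\|h\|^2/(1-\varrho^2)$.*

*Proof.* Let $d_t=I(z_t;y_{1:t})$, the expected entropy of the filtering law relative to $\mu$, with $d_0=0$. By (2) and data processing,
$$I(z_t;y_{1:t-1})\le\varrho^2d_{t-1}.$$
Comparing the law of $y_t$ with $\mathcal N(0,I)$ gives
$$I(z_t;y_t\mid y_{1:t-1})\le\tfrac12\mathbb E\|h\|^2 .$$
These two terms sum to $d_t$, so $2d_t\le\mathbb E\|h\|^2/(1-\varrho^2)$.

A law with mean $b$ has entropy at least $\frac12b^\top S^{-1}b$ relative to $\mu$. The posterior mean has covariance tending to $S-\Sigma(h)$. Thus $\operatorname{tr}[S^{-1}(S-\Sigma(h))]\le\limsup_t2d_t$. ∎

## C Sensors with the same Fisher field

Write $h(z)=\phi(F^{1/2}z)$. The condition $\mathcal F_h\equiv F$ becomes $J^\top J\equiv I_k$ for $J=J_\phi$. We call such a map $\phi$ *isometric*. It is 1-Lipschitz, so it is affine on any segment whose endpoint distance it preserves.

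For an isometric $\phi\in W^{2,2}_{\rm loc}$, the Hessian $B=\nabla^2\phi$ has the following properties almost everywhere.

- **(G1)** $J^\top B[u,v]=0$ for all $u,v$.
- **(G2)** $\langle B[u,v],B[u',v']\rangle$ is symmetric in its four arguments.
- **(G3)** If $k<p<2k$, there is a unit vector $u$ with $B[u,\cdot]=0$.

Property (G3) is [15, Proposition 2.1]. Properties (G1) and (G2) are equations (2.3) and (2.2) there, whose derivations hold for every $p$.

### C.1 Why some directions remain linear

**Lemma C.1.** *Let $\phi:\mathbb R^k\to\mathbb R^p$ be isometric and $C^{1,1}_{\rm loc}$, with $k<p<2k$, and set $m=2k-p$. There are $U\in\mathbb R^{k\times m}$ and $V\in\mathbb R^{p\times m}$ with orthonormal columns such that $V^\top\phi(x)-U^\top x$ is constant.*

*Proof.* **Step (i). A ray from every point.** Fix $x$ and $a\in(0,1)$, and define
$$\psi(z)=\|\phi(z)-\phi(x)\|^2-a\|z-x\|^2 .$$
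By (G3), at almost every $z$ there is a unit vector $u$ with $\nabla^2\psi(z)[u,u]=2(1-a)$.

We claim that $\psi$ has no local maximum. Suppose it has one at $z_0$. Then $\tilde\psi=\psi-\frac{1-a}2\|z-z_0\|^2$ has a strict maximum at $z_0$ on a small closed ball. For every sufficiently small $b$, the function $\tilde\psi-\langle b,\cdot\rangle$ attains its maximum on that ball at an interior point, where $\nabla\tilde\psi=b$. The Lipschitz map $\nabla\tilde\psi$ sends the set of these points onto a neighborhood of zero, so the set is not null. At almost all of its points, $\nabla^2\tilde\psi\preceq0$. This contradicts $\nabla^2\tilde\psi[u,u]=1-a$.

The maximum of $\psi$ on the ball of radius $r$ about $x$ therefore lies on the boundary, and it is at least $\psi(x)=0$. Letting $a\to1$ gives a unit vector $u_r$ with $\|\phi(x+ru_r)-\phi(x)\|=r$. Hence $\phi$ is affine on this segment. A limit point $u$ of $u_r$ as $r\to\infty$ satisfies
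$$\phi(x+tu)=\phi(x)+tJ(x)u\qquad\text{for all }t\ge0 .$$

**Step (ii). A complete line.** Define the closed set
$$K(x)=\{z:\phi(z)=\phi(x)+J(x)(z-x)\}.$$
The map $\phi$ preserves the distance between any $z,w\in K(x)$, so it is affine on $[z,w]$. This shows that $K(x)$ is convex. Differentiating along the segment at $z$ also shows that $w\in K(z)$. Thus $z\in K(x)$ implies $K(x)\subseteq K(z)$. In particular $x\in K(z)$, and so $K(z)=K(x)$.

Let $\mathcal C(x)=\{u:x+tu\in K(x)\text{ for all }t\ge0\}$ be the recession cone of $K(x)$. It is convex and depends only on the set $K(x)$. Let $\Gamma(x)$ be the convex hull of its unit vectors. By Step (i), $\Gamma(x)$ is nonempty. It is also compact, and its graph is closed by continuity of $\phi$ and $J$ and by Carathéodory's theorem.

Apply Kakutani's fixed-point theorem to $z\mapsto-r\Gamma(z)$ on the ball of radius $r$ about zero. We obtain $z_r=-ru_r$ with $u_r\in\Gamma(z_r)$. Then $0=z_r+ru_r\in K(z_r)$, so $K(z_r)=K(0)$. It follows that
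$$u_r\in\Gamma(0),\qquad -ru_r\in K(0).$$
A limit point $u$ of $u_r$ therefore satisfies $u\in\Gamma(0)$ and $-u\in\mathcal C(0)$.

If $u\ne0$, then $K(0)$ contains a line through zero. If $u=0$, then zero is a convex combination of unit vectors in $\mathcal C(0)$. The negative of one of these vectors then lies in $\mathcal C(0)$, which again gives a line.

**Step (iii). Splitting off the line.** Subtract $\phi(0)$. We now have unit vectors $u$ and $v$ with $\phi(tu)=tv$ for all real $t$. Expand $\|\phi(x)-tv\|^2\le\|x-tu\|^2$ and let $t\to\pm\infty$. This gives
$$\langle\phi(x),v\rangle=\langle x,u\rangle\qquad\text{for all }x.$$
Hence $J^\top v=u$, and $\|Ju-v\|^2=1-2+1=0$ everywhere. Consequently
$$\phi(x+tu)=\phi(x)+tv\qquad(x\perp u),$$
and $\phi$ restricts to an isometric map from $u^\perp$ to $v^\perp$.

After $j$ splittings, the dimensions are $k-j$ and $p-j$. The argument applies again while $p-j<2(k-j)$, which yields $m$ splittings in all. ∎

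### C.2 Proof of Theorem 3.1

The minimum follows from (1) and the linear sensor. Adding constant channels changes neither the field nor the error, so each construction may use fewer than $p$ channels.

**Upper bounds.** For $m=0$, the bound is $\Sigma(h)\preceq S$.

If $p=k$ and $\phi$ is $C^1$, then $\phi$ and its local inverse both have orthogonal Jacobians. They are locally 1-Lipschitz, so $\phi$ preserves distances locally. Its Jacobian is then locally constant, and $\phi$ is a rigid motion. The error is $\mathcal E_k$.

The same local argument proves the claim in Section 6. Near a point where the common field is nonsingular, $h_2\circ h_1^{-1}$ has orthogonal Jacobian. So $h_2=Oh_1+b$ there for an orthogonal matrix $O$, and analyticity extends this identity to $\mathbb R^k$.

In the remaining case, $k<p<2k$ and Lemma C.1 applies. Up to a constant, $V^\top y_t$ equals $U^\top F^{1/2}z_t$ plus standard Gaussian noise. Discarding the other observations can only increase the error, so
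$$\Sigma(h)\preceq P^\star(F^{1/2}UU^\top F^{1/2}).$$

**Real-analytic examples.** Given $U$ with $m=\max\{2k-p,0\}$ orthonormal columns, complete it to an orthonormal basis by $u_{m+1},\dots,u_k$. Set
$$\phi_\epsilon(x)=\Big(U^\top x,\ \big(\epsilon\cos(u_i^\top x/\epsilon),\ \epsilon\sin(u_i^\top x/\epsilon)\big)_{i>m}\Big).$$
This map is isometric and has $2k-m\le p$ channels. It converges uniformly to $(U^\top x,0)$. By Lemma B.1, its error covariance tends to $P^\star(F^{1/2}UU^\top F^{1/2})$.

**$C^1$ examples.** The Nash–Kuiper theorem [16] states that a closed Riemannian $k$-manifold with a strictly short smooth immersion in $\mathbb R^{k+1}$ has a $C^1$ isometric immersion there. The flat $k$-torus embeds smoothly in $\mathbb R^{k+1}$, and shrinking the embedding makes it short. Lifting the resulting immersion gives a bounded $C^1$ isometric map $\phi:\mathbb R^k\to\mathbb R^{k+1}$. The maps $\epsilon\phi(\cdot/\epsilon)$ are isometric and converge uniformly to zero. Their errors tend to $\mathcal E_0$ by Lemma B.1.

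**ReLU examples.** Apply
$$\tau_\epsilon(t)=\operatorname{dist}\big(t,\ \epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]\big)$$
to each coordinate. This function has finitely many affine pieces, all with slope $\pm1$. The resulting map is a one-hidden-layer ReLU network with $k$ outputs, and it is isometric almost everywhere. Since $0\le\tau_\epsilon(t)\le|t|$ and $\tau_\epsilon\to0$ pointwise, the sensor tends to zero in $L^2(\mu)$. Lemma B.1 applies again. ∎

### C.3 Proof of Proposition 3.2

The limits exist by monotonicity. Put $m=\max\{2k-p,0\}$. Each real-analytic example has a bounded Hessian and a constant field, so the first limit is at least $\mathcal E_m$.

For the reverse inequality, assume $m>0$ and fix $\eta$. Take sensors $h_j$ with $\delta_j\to0$, normalized by $h_j(0)=0$. Their Jacobians are $\eta$-Lipschitz and bounded in $L^2(\mu)$, so $J_{h_j}(0)$ is bounded.

By Arzelà–Ascoli, a subsequence converges in $C^1_{\rm loc}$ to a $C^{1,1}$ sensor $h$ with field $F$. It also converges in $L^2(\mu)$, because $\|h_j(z)\|$ is bounded by a common multiple of $1+\|z\|^2$. Choose $U$ and $V$ for $h$ from Lemma C.1, or from the rigid motion if $p=k$. Lemma B.1 gives
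$$\Sigma(h_j)\preceq\Sigma(V^\top h_j)\longrightarrow P^\star(F^{1/2}UU^\top F^{1/2}).$$
Thus $\lim_{\delta\to0}\mathcal E(\eta,\delta)\le\mathcal E_m$.

For the second limit, mollify $\tau_\epsilon$ at a scale $\nu\le\epsilon$. The result has a bounded second derivative. As $\nu\to0$, its first derivative converges boundedly and almost everywhere, so the field is within $\delta$ of $F$ in $L^2(\mu)$ for small $\nu$. These sensors still tend to zero in $L^2(\mu)$ as $\epsilon\to0$, and Lemma B.1 completes the proof. ∎

## D How curvature limits blindness

Use the coordinates $F^{1/2}z$, in which $F=I_k$. With $B=\nabla^2h$, the hypotheses read
$$\mathbb EJ_h^\top J_h=I,\qquad \|J_h\|_{\rm op}\le\ell,\qquad \|B[v,v]\|\le\kappa\|v\|^2 .$$
For a unit output vector $e$, the symmetric matrix $\langle e,B\rangle$ has operator norm at most $\kappa$. Hence $\|B[u,v]\|\le\kappa\|u\|\|v\|$.

### D.1 Averaging curvature over directions

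For $C\succeq0$, write $B\!:\!C=\sum_{ij}C_{ij}B_{ij}$, and let $B^a$ be the Hessian of channel $a$. For $g\sim\mathcal N(0,C)$, the Gaussian fourth-moment formula gives
$$\|B\!:\!C\|^2+2\sum_a\operatorname{tr}[(B^aC)^2]=\mathbb E\|B[g,g]\|^2\le\kappa^2\big[(\operatorname{tr}C)^2+2\operatorname{tr}C^2\big]\le3\gamma\operatorname{tr}C^2 .\tag{3}$$
The last step uses $(\operatorname{tr}C)^2\le k\operatorname{tr}C^2$.

If the field is constant, (G2) gives $\sum_a\operatorname{tr}[(B^aC)^2]=\|B\!:\!C\|^2$. In that case,
$$\|B\!:\!C\|^2\le\gamma\operatorname{tr}C^2 .\tag{4}$$

### D.2 Proof of Theorem 4.1(a) and (b)

Use the trajectory notation of Appendix B, with $n=kT$. Then $\mathbb E\mathbf J^\top\mathbf J=I_n$. Since $S\succeq Q$, every diagonal block of $\Lambda$ is at most $Q^{-1}+M^\top Q^{-1}M$. Thus $\operatorname{tr}\Lambda\le n\lambda$.

For $0\le s\le1$, put $Y_s=\sqrt s\,\Phi(Z)+N$ and $\mathrm{mmse}(s)=\mathbb E\|\Phi-\mathbb E[\Phi\mid Y_s]\|^2$. The I-MMSE identity [12], valid for any square-integrable signal, gives
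$$I(z_{1:T};y_{1:T})=\frac12\int_0^1\mathrm{mmse}(s)\,ds .\tag{5}$$

**A van Trees bound for the signal.** Let $q$ be the joint density of $(Z,Y_s)$, and let $C\succ0$ be an $n\times n$ matrix. Define the vector $X$ by $X_a=q^{-1}\operatorname{div}_Z(q\,C\nabla\Phi_a)$. Explicitly,
$$X=\nabla^2\Phi\!:\!C-\mathbf JC\Lambda Z+\sqrt s\,\mathbf JC\mathbf J^\top N .$$
Integrate by parts in $Z$ at fixed $Y_s$. Boundary terms vanish by Gaussian decay, and we obtain
$$\mathbb E\big\langle\Phi-\mathbb E[\Phi\mid Y_s],X\big\rangle=-\mathbb E\operatorname{tr}(\mathbf JC\mathbf J^\top)=-\operatorname{tr}C .$$
Cauchy–Schwarz now gives
$$\mathrm{mmse}(s)\ge\frac{(\operatorname{tr}C)^2}{\mathbb E\|X\|^2}.\tag{6}$$

**Part (a).** Take $C=I$, and write $\mathcal L\Phi=\Delta\Phi-\mathbf J\Lambda Z$. Define $\alpha,\beta,\chi\ge0$ by
$$n\alpha^2=\mathbb E\|\Delta\Phi\|^2,\qquad n\beta^2=\mathbb E\|\nabla^2\Phi\|_F^2,\qquad n\chi^2=\mathbb E\|\mathcal L\Phi\|^2 .$$
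Summing (3), with $C=I_k$, over time gives $\alpha^2+2\beta^2\le3\gamma$. Therefore $\min\{\alpha,\beta\}\le\sqrt\gamma$.

We bound $\chi$ in two ways. First, $\mathbb E\|\mathbf J\Lambda Z\|^2\le\ell^2\operatorname{tr}\Lambda$, so the triangle inequality gives
$$\chi\le\alpha+\ell\sqrt\lambda .$$
Second, we use the Gaussian Bochner identity [3],
$$\mathbb E(\mathcal Lf)^2=\mathbb E\|\nabla^2f\|_F^2+\mathbb E\langle\nabla f,\Lambda\nabla f\rangle .$$
It holds for $C^2$ functions with bounded first and second derivatives, by mollification. Summing it over the components of $\Phi$ gives $n\chi^2=n\beta^2+\operatorname{tr}\Lambda$. Since $\ell\ge1$, it follows that
$$\chi\le\beta+\ell\sqrt\lambda .$$
Together, the two bounds give $\chi\le\sqrt\gamma+\ell\sqrt\lambda$.

The noise $N$ is independent of $Z$, and $\mathbb E\operatorname{tr}[(\mathbf J^\top\mathbf J)^2]\le n\ell^2$. Hence
$$\mathbb E\|X\|^2\le n(\chi^2+\ell^2)\le n\big(\sqrt\gamma+\ell\sqrt{1+\lambda}\big)^2 .$$
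Substituting into (6) and (5) proves (a).

**Part (b).** Now $\mathbf J^\top\mathbf J\equiv I$. By (G1), the first term of $X$ is orthogonal to the other two. Its block at time $t$ is $B(z_t)\!:\!C_{tt}$, where $C_{tt}$ is a diagonal block of $C$. By (4), its squared norm is at most $\gamma\sum_t\operatorname{tr}C_{tt}^2\le\gamma\operatorname{tr}C^2$. Therefore
$$\mathbb E\|X\|^2\le\operatorname{tr}\!\big[C(\Lambda+(\gamma+s)I)C\big].$$
Choose $C=(\Lambda+(\gamma+s)I)^{-1}$. Then (6) gives $\mathrm{mmse}(s)\ge\operatorname{tr}C$, and (5) yields
$$I(z_{1:T};y_{1:T})\ge\tfrac12\log\det\big(I+(1+\gamma)\Lambda^{-1}\big)-\tfrac12\log\det\big(I+\gamma\Lambda^{-1}\big).$$
The two terms are the mutual informations of linear sensors with Fisher matrices $(1+\gamma)F$ and $\gamma F$. After division by $T$, each converges because the Riccati iteration does. This proves (b). ∎

### D.3 Proof of Theorem 4.1(c)

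The tensors $v^{\otimes4}$ with $\|v\|=1$ form a compact subset of an affine hyperplane in a space of dimension $\binom{k+3}4$. By Carathéodory's theorem, their spherical average is a convex combination of at most $\binom{k+3}4$ of them. So there are unit vectors $v_j$ and probability weights $\pi_j$ with
$$\sum_j\pi_j\langle v_j,u\rangle^4=\frac{3\|u\|^4}{k(k+2)},\qquad \sum_j\pi_jv_jv_j^\top=\frac{I}{k}.$$
The second identity follows from the first by taking the Laplacian in $u$. Define
$$h_\kappa(z)=\sqrt{k/\gamma}\,\Big(\sqrt{\pi_j}\cos\big(\sqrt\gamma\langle v_j,z\rangle\big),\ \sqrt{\pi_j}\sin\big(\sqrt\gamma\langle v_j,z\rangle\big)\Big)_j .$$
Direct differentiation gives
$$\mathcal F_{h_\kappa}\equiv I,\qquad \|\nabla^2h_\kappa[u,u]\|^2=\frac{3\gamma}{k+2}\|u\|^4=\kappa^2\|u\|^4 .$$
The signal has constant size, $\|h_\kappa\|^2\equiv k/\gamma$. Thus $\mathrm{mmse}(s)\le Tk/\gamma$, and (5) gives $\mathcal I(h_\kappa)\le k/(2\gamma)$. ∎

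### D.4 Proof of Theorem 4.2

The claim about $h_\kappa$ follows from Lemma B.2 and $k/\gamma<3/\kappa^2$. The lower bound on $\Sigma(h)$ is (1). For the upper bound we construct a linear estimator.

**The linear part.** Put $A=\mathbb EJ_h$ and $g(z)=h(z)-\mathbb Eh-Az$. Applying the Gaussian Poincaré inequality to $J_hu$ gives
$$\|u\|^2-\|Au\|^2\le\mathbb E\sum_i\|B[u,S^{1/2}e_i]\|^2\le\kappa^2\operatorname{tr}(S)\,\|u\|^2,$$
where the $e_i$ form the standard basis. Hence $A^\top A\succeq(1-\kappa^2\operatorname{tr}S)I$.

**The remainder.** Since $\mathbb Eg=0$ and $\mathbb EJ_g=0$, the Hermite expansion of $g$ in $\xi=S^{-1/2}z$ has only degrees $j\ge2$. The squared Hessian norm weights degree $j$ by $j(j-1)\ge2$. For every unit output vector $e$, it follows that
$$\mathbb E\langle e,g\rangle^2\le\tfrac12\mathbb E\|S^{1/2}\langle e,B\rangle S^{1/2}\|_F^2\le\tfrac12\kappa^2\operatorname{tr}S^2 .$$

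Each step in (2) acts as an $L^2$ contraction that preserves orthogonality to affine functions. On functions with this orthogonality, the first step contracts by $\varrho^2$. Correlations between remainders at times $t$ and $t'$ are therefore at most $\varrho^{2|t-t'|}$ in absolute value. These bounds sum over $t'$ to at most $2/(1-\varrho^2)$. So the stacked disturbance $d=(g(z_t)+e_t)_{t\le T}$, where $e_t$ is again the observation noise, satisfies
$$\mathrm{Cov}(d)\preceq\tau I,\qquad \tau=1+\frac{\kappa^2\operatorname{tr}S^2}{1-\varrho^2}.$$
It is uncorrelated with $Z$, because $\mathbb E[Z\mid z_t]$ is linear in $z_t$.

**The estimator.** The centered observations are $(I_T\otimes A)Z+d$. Apply the linear estimator that is optimal for white noise of covariance $\tau I$. Since $d$ is uncorrelated with $Z$ and has covariance at most $\tau I$, the error covariance is at most
$$\big(\Lambda+\tau^{-1}I_T\otimes A^\top A\big)^{-1}\preceq(\Lambda+\theta I)^{-1}\preceq\theta^{-1}(\Lambda+I)^{-1}.$$
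Taking the last diagonal block and letting $T\to\infty$ gives $\Sigma(h)\preceq\theta^{-1}P^\star(F)$. ∎
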